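# Tight Size Bounds for Exact Graph Constructions of Transformer Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A *graph metanetwork* reads a neural network through a graph that encodes its weights. For language models with $L$ blocks, $H$ full-rank heads per block and width $d$, the GMT-GL construction of Wolanowsky et al. assigns isomorphic graphs precisely to weights related by their symmetry group. It spends $2LHd^2$ edges on attention. We prove that, under mild conditions on the dimensions, this cost is necessary, leading constant included. Any construction with the same guarantee, a fixed underlying graph, and polynomial edge weights of degree at most $V/4-4$ needs $2L(H-1)d(d-3)$ edges, where $V\ge 2d$ is the vocabulary size. The bound also holds for continuous edge weights if the construction is *exact*, meaning that its isomorphisms are the permutations in the symmetry group, as in GMT-GL. We then add rotations of the residual stream to the group. If the token embedding has full rank, continuous exact constructions need $2L(H-1)V(V-3)$ edges, and about $2LHV^2$ suffice for large vocabularies. Without that assumption, the optimal size of an exact construction is $2^{\Theta(LH)}$ whenever $\log^2p\le LH\le d$, where $p$ is the parameter count. All bounds are worst-case over the weights.

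## 1 Introduction

Weight-space learning trains models whose inputs are other models. Many weight configurations compute one function, so the input should be presented in a form that accounts for these symmetries. Graph metanetworks [2, 3] do this by turning weights into a graph and applying a graph neural network (GNN). The cost of each message-passing layer is then proportional to the number of edges.

Wolanowsky, Bar-Shalom, Frasca and Maron [1] carried out this program for decoder-only language models. Their group $\mathcal G$ combines permutations of tokens, residual coordinates, neurons and heads with a general-linear change of basis inside each head. Their graph GMT-GL identifies full-rank weights exactly up to $\mathcal G$, but it stores two $d\times d$ products per head. With the usual head dimension $d/H$, that is $H/2$ edges per attention parameter. They therefore offer a second graph, GMT-P, which has one weight edge per parameter and gives up the general-linear symmetries.

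This leaves two questions. Can one graph have the symmetries of GMT-GL and the size of GMT-P? The stored products have low rank, so a count of dimensions does not rule this out. And can the group be enlarged at a similar price? The natural candidate is rotation of the residual stream, which also preserves the function [9].

**Our approach.** We study the vector space spanned by the edge weights, viewed as functions of the model's weights. It is a representation of the permutations in $\mathcal G$; for polynomial constructions this is automatic. We build a three-dimensional sphere of models in which antipodal points can be told apart only by certain large irreducible summands. The Borsuk–Ulam theorem then forces four units of cost for every block, which gives the constant of GMT-GL.

Rotations remove the residual coordinates from the graph. If the embedding has full rank, tokens can take their place, and the same argument shows that they must. Otherwise the residual stream can hide a parity condition among linearly many heads, and recording it takes exponentially many edges.

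**Contributions.** Under the dimension conditions of Section 3, we prove that:

1. the $2LHd^2$ attention edges of GMT-GL are asymptotically optimal, both among low-degree constructions and among continuous exact ones (Theorem 1);
2. with rotations and a full-rank embedding, $V$ replaces $d$ in the optimum for continuous exact constructions (Theorem 2);
3. with rotations and arbitrary embeddings, the optimal exact construction has $2^{\Theta(LH)}$ edges when $\log^2p\le LH\le d$ (Theorem 3).

## 2 Related work

The transformer graphs of [2, 3, 4] and the later representations of [6, 7] handle permutation symmetries only. Tran et al. [5] treat the general-linear symmetries with layers built for one architecture. Dayan et al. [8] prove universality of permutation-equivariant metanetworks on weights in general position. Konda [10] determines all symmetries of generic LLaMA-style decoders on soft tokens; they include the orthogonal changes of the residual frame. We know of no earlier lower bound, beyond counting dimensions, on the size of graphs with the guarantee of [1].

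Invariant theory gives small sets of separating *invariants* [11, 12] and bounds on their degrees [13]. Exact graphs are instead *equivariant* embeddings, for which general upper bounds carry a factor of the group order [14]. For head permutations that factor is $(H!)^L$. Appendix A credits the techniques we use.

## 3 Method

We first fix the weight space and the groups (Section 3.1), then define the constructions being compared (Section 3.2), and finally state the bounds (Sections 3.3 and 3.4).

### 3.1 Weight Space and Symmetry Groups

**Weights.** We use the pre-normalization architecture of [1]. Its $p$ parameters are:

- an embedding $\mathbf E\in\mathbb R^{V\times d}$ and an unembedding $\mathbf F\in\mathbb R^{d\times V}$;
- for each head, $\mathbf W^q,\mathbf W^k\in\mathbb R^{d\times d_k}$, $\mathbf W^v\in\mathbb R^{d\times d_v}$ and $\mathbf W^O\in\mathbb R^{d_v\times d}$;
- for each block, $\mathbf W^1\in\mathbb R^{d\times d_{\rm ff}}$ and $\mathbf W^2\in\mathbb R^{d_{\rm ff}\times d}$;
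- for each layer normalization, row vectors $\boldsymbol\gamma$ (scale) and $\boldsymbol\beta$ (shift).

The *products* of a head are $\mathbf M=\mathbf W^q(\mathbf W^k)^\top$ and $\mathbf N=\mathbf W^v\mathbf W^O$. Put $r=\max(d_k,d_v)\le d$.

Let $\mathcal W^\circ$ be the set of weights whose head matrices have full rank and whose scales are all-ones vectors. Nonzero scales can be folded into the shifts and the following matrices. Our lower bounds only ask a construction to be correct on $\mathcal W^\circ$, so they also hold on any larger domain.

**The group $\mathcal G$.** A pair $(G,G')\in\mathrm{GL}(d_k)\times\mathrm{GL}(d_v)$ sends a head to $(\mathbf W^qG,\ \mathbf W^kG^{-\top},\ \mathbf W^vG',\ G'^{-1}\mathbf W^O)$. A permutation matrix $R$ of the residual coordinates multiplies $\mathbf E,\mathbf W^O,\mathbf W^2,\boldsymbol\gamma,\boldsymbol\beta$ on the right by $R$, and $\mathbf W^q,\mathbf W^k,\mathbf W^v,\mathbf W^1,\mathbf F$ on the left by $R^\top$. One may also permute the tokens, and the heads and neurons of each block. Thus

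$$\mathcal G=\mathcal K\rtimes\mathcal P,\qquad \mathcal K=(\mathrm{GL}(d_k)\times\mathrm{GL}(d_v))^{LH},\qquad \mathcal P=S_d\times S_V\times(S_H\times S_{d_{\rm ff}})^L .$$

By [1, Lemma 3], two points of $\mathcal W^\circ$ lie in one $\mathcal K$-orbit if and only if they have the same products and the same non-attention weights.

**Adding rotations.** Let $O_{\mathbf 1}(d)$ be the group of orthogonal matrices that fix the all-ones vector $\mathbf 1$. These matrices preserve the mean and variance of a vector, so they commute with unit-scale normalization. The formulas for $R$ therefore define symmetries on $\mathcal W^\circ$ for every $R\in O_{\mathbf 1}(d)$. The enlarged group is

$$\mathcal G^+=\mathcal K^+\rtimes\mathcal P^+,\qquad \mathcal K^+=O_{\mathbf 1}(d)\times\mathcal K,\qquad \mathcal P^+=S_V\times(S_H\times S_{d_{\rm ff}})^L .$$

### 3.2 Graph Constructions

As in [1], a *construction* starts from a weightless directed multigraph $\bar\Gamma$ determined by the architecture. Its nodes and edges have types, and parallel edges have distinct types. Each edge $e$ has a real function $\phi_e$ of the weights, and $\Gamma(w)$ is $\bar\Gamma$ with weight $\phi_e(w)$ on $e$. Vector-valued features count as parallel edges, and weight-dependent node features count as loops. A construction is *continuous*, or *polynomial*, if all the $\phi_e$ are.

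**Definition 1.** A construction is *faithful* for $\mathcal G$ if, for all $w,w'\in\mathcal W^\circ$,

$$\Gamma(w)\cong\Gamma(w')\iff w'\in\mathcal G\cdot w .$$

It is *exact* for $\mathcal G$ if there is a homomorphism $\theta\mapsto F_\theta$ from $\mathcal P$ onto $\mathrm{Aut}(\bar\Gamma)$ such that

$$F_\theta\text{ is an isomorphism from }\Gamma(w)\text{ to }\Gamma(w')\iff w'\in\mathcal K\,\theta\cdot w .$$

The same terms apply to $\mathcal G^+$, with $\mathcal K^+$ and $\mathcal P^+$, and to invariant subsets of $\mathcal W^\circ$.

Exact constructions are faithful. Theorem 2 of [1] states that GMT-GL is faithful, and Lemmas 1–3 there prove that it is exact. Its edge weights have degree at most two.

Faithfulness alone permits a degenerate solution. Some $2p+1$ invariant polynomials separate the orbits of $\mathcal G$ on $\mathcal W^\circ$ [11], and they can be placed on the loops of a single node. This moves the whole isomorphism problem into the edge weights. A superlinear lower bound must therefore restrict the edge weights or the isomorphisms. We show that either restriction suffices.

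### 3.3 Optimality of GMT-GL

The first two theorems use the conditions

$$H\ge5,\qquad d_k,d_v\ge4,\qquad d\ge r+18,\qquad LH\le d^2/100. \tag{1}$$

**Theorem 1 (GMT-GL is asymptotically optimal).** *Assume (1). A construction has at least*

$$2L(H-1)\,d(d-3)$$

*edges if either*

- *(a) it is continuous and exact for $\mathcal G$; or*
- *(b) it is faithful for $\mathcal G$ and polynomial of degree at most $V/4-4$, and $V\ge2d$.*

GMT-GL has $2LHd^2+2Ld\,d_{\rm ff}+2Vd+O(LHd+V)$ edges. If $H\le d$, $d_{\rm ff}=O(d)$ and $V=O(Ld)$, it is therefore within a factor $1+O(1/H)$ of the optimum in both classes. Part (b) makes no assumption about what the nodes represent, and it does not assume equivariance. The proof is in Appendix B.2.

### 3.4 The Cost of Rotations

**Theorem 2 (rotations, full-rank embedding).** *Assume (1) and $V\ge d$, and restrict $\mathcal W^\circ$ to weights with $\operatorname{rank}\mathbf E=d$. Every continuous exact construction for $\mathcal G^+$ has at least*

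$$2L(H-1)\,V(V-3)$$

*edges. There is an exact construction of degree four with $2LHV^2+O\big(V^2+LV(H+d_{\rm ff})\big)$ edges.*

The two bounds agree up to a factor $1+O(1/H)$ when $H,d_{\rm ff}\le V$. The proof is in Appendix B.3. The guarantee in [1] asks for full rank of the heads only. Under that assumption, the cost of rotations is exponential.

**Theorem 3 (rotations, arbitrary embedding).** *Let $H\ge3$, $d_k\ge3$ and $d\ge r+3$. Every exact construction for $\mathcal G^+$ on $\mathcal W^\circ$, continuous or not, has at least $2^m$ edges, where*

$$m=\min\big(L\lfloor H/3\rfloor,\ \lfloor(d-r)/3\rfloor\big).$$

*There is a polynomial exact construction with at most $18^{LH}\,p^{O(\log(LH))}$ edges. In particular, if $r\le d/2$ and $\log^2p\le LH\le d$, the minimum number of edges is $2^{\Theta(LH)}$.*

In this range, exponential size is unavoidable, while listing all $(H!)^L$ orderings of the heads is unnecessary. The proof is in Appendix B.4.

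## 4 Examples

**Setup.** We evaluate the bounds for the architecture of Section 3.1 at the dimensions of GPT-2 Small and of the largest GPT-3 model. We take $V=50257$, $d_{\rm ff}=4d$ and $d_k=d_v=d/H$. Theorem 1(b) then covers all degrees up to $12560$.

| $(L,H,d)$ | Parameters | GMT-GL edges | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|---|---|
| $(12,12,768)$ | $1.62\cdot10^8$ | $3.04\cdot10^8$ | $1.55\cdot10^8$ | $6.66\cdot10^{11}$ | $2^{48}$ |
| $(96,96,12288)$ | $1.75\cdot10^{11}$ | $2.90\cdot10^{12}$ | $2.75\cdot10^{12}$ | $4.60\cdot10^{13}$ | $2^{3072}$ |

*Table 1: The size of GMT-GL and the three lower bounds.*

**Results.** At the larger shape, no construction covered by Theorem 1 saves even 6% of the edges of GMT-GL. At the smaller shape, most of the gap consists of embedding and feed-forward edges, which the lower bound does not count.

## 5 Conclusions

The choice between GMT-GL and GMT-P reflects a real trade-off. For low-degree faithful constructions and for continuous exact ones, the general-linear symmetries cost asymptotically what GMT-GL pays for them. Adding residual rotations to a continuous exact construction replaces the width by the vocabulary size when the embedding has full rank. For arbitrary embeddings, the cost is exponential.

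**Limitations and future work.** The hard weights are highly symmetric. Our bounds do not apply to constructions that are correct only on generic weights, or whose underlying graph depends on the weights. The small models in the experiments of [1] have $H\le4$ and fall outside (1). Theorems 2 and 3 are proved for exact constructions only. We have not determined the largest degree for which Theorem 1(b) holds, or the base of the exponential in Theorem 3.

## Appendix A. Extended related work

**Lower-bound techniques.** Wagstaff et al. [15] use the Borsuk–Ulam theorem to bound the latent dimension of set encoders. Arguing that a small orbit can single out only a few indices is the support method for symmetric circuits [16]. Our hard weights contain parity gadgets in the spirit of Cai, Fürer and Immerman [17]. The Chebyshev roots in Appendix B.2 are a classical real solution of the Prouhet–Tarry–Escott problem.

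**Upper-bound techniques.** The matrices $\mathbf E\mathbf M\mathbf E^\top$ in Theorem 2 are the token-level query–key circuits of Elhage et al. [18]. Theorem 3 uses Wielandt's notion of the closure of a permutation group, which Maron et al. [19] applied to invariant networks. Coloring along systems of imprimitivity is standard in work on distinguishing numbers [20, 24].

## Appendix B. Proofs of the theorems

### B.1 Preliminaries

**The edge space.** Let $\mathcal R$ be the real span of the functions $\phi_e$. Its dimension is at most the number of edges. Groups act on functions by $(gf)(w)=f(g^{-1}w)$. Given a homomorphism from $\mathcal P$ onto $\mathrm{Aut}(\bar\Gamma)$, exactness is equivalent to the two conditions

$$\phi_{F_\theta e}(\theta w)=\phi_e(w),\qquad\quad \big(\phi_e(w)=\phi_e(w')\text{ for all }e\big)\iff w'\in\mathcal Kw. \tag{2}$$

**Lemma 1.** *If a construction is exact for $\mathcal G$, or polynomial and faithful for $\mathcal G$, then $\mathcal R$ is closed under $\mathcal P$ and consists of $\mathcal K$-invariant functions. The exact case also holds for $\mathcal G^+$.*

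*Proof.* The exact case follows from (2). In the polynomial case, fix $g\in\mathcal G$. For $F\in\mathrm{Aut}(\bar\Gamma)$, consider the algebraic set of $w$ with $\phi_{Fe}(gw)=\phi_e(w)$ for all $e$. By faithfulness, these finitely many sets cover $\mathcal W^\circ$, which is open in an affine space. So one of them is the whole space.

Hence $\mathcal G$ permutes the finite set of polynomials $\phi_e$. For fixed $w$, the map $k\mapsto\phi_e(kw)$ is then a rational function of the entries of $k\in\mathcal K$ with finitely many values. It is therefore constant. ∎

**Representations of symmetric groups.** Write $S^\lambda$ for the irreducible real representation of $S_\nu$ indexed by the partition $\lambda$, and call $\nu-\lambda_1$ its *depth*. Irreducible real representations of products of symmetric groups are tensor products of these. Put

$$b_0=1,\quad b_1=\nu-1,\quad b_2=\tfrac{\nu(\nu-3)}2,\quad b_3=\tfrac{\nu(\nu-1)(\nu-5)}6,\quad b_4=\tfrac{\nu(\nu-1)(\nu-2)(\nu-7)}{24}.$$

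For $\nu\ge22$, the numbers $b_j(\nu)$ are nondecreasing in $j$ and in $\nu$, and

$$b_3\ge4b_2,\qquad b_1b_3\ge b_4,\qquad b_2^2\ge b_4,\qquad b_4\ge\nu^2b_2/25. \tag{3}$$

We use four standard facts.

- **(S1)** If $S^\lambda$ has depth $s$, it is spanned by vectors each fixed by the pointwise stabilizer of some $s$ points. If it has a nonzero vector fixed by all permutations of five given points, then $\lambda_1\ge5$. Both statements follow from the branching rule.
- **(S2)** If $\nu\ge22$, $\lambda_1\ge5$ and $\lambda$ has depth $s$, then $\dim S^\lambda\ge b_{\min(s,4)}(\nu)$. Indeed, by Rasala [21, Result 3], a dimension below $b_4$ occurs only if $\lambda$ or its conjugate has some depth $j\le3$, and it is then at least $b_j$. Here the conjugate has depth at least $4$.
- **(S3)** If $\nu\ge22$ and $\lambda$ has depth $2$, the vectors of $S^\lambda$ negated by both $(1\,2)$ and $(3\,4)$ form a line. Permutations of the other points act trivially on it. This follows from Pieri's rule.
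- **(S4)** In an irreducible representation of $S_H$, the vectors negated by $(1\,2)$ and fixed by all permutations of $3,\dots,H$ span at most a line, again by Pieri's rule. For $H\ge5$, every irreducible representation other than the trivial and sign representations has dimension at least $H-1$.

### B.2 Proof of Theorem 1

**Proof overview.** For each block we build a sphere of weights whose antipodal points must receive different edge weights. The differences span a space of dimension at least four (Lemma 2). Each of these four dimensions costs $(H-1)b_2(d)$ dimensions of $\mathcal R$, and different blocks cannot share the cost (Lemma 4).

**The weights.** For $i=1,\dots,4$, let $\alpha_i=e_{2i-1}-e_{2i}\in\mathbb R^d$, and let $\tau_i\in S_d$ exchange coordinates $2i-1$ and $2i$. For $q\in\{d_k,d_v\}$ define the $d\times q$ and $q\times q$ matrices

$$\mathbf B_q=[\alpha_1,\alpha_2,\alpha_3,\alpha_4,e_9,\dots,e_{q+4}],\qquad \mathbf C_q(\epsilon;x,y)=2I_q+\epsilon\,(x\,e_1e_2^\top+y\,e_2e_1^\top+e_3e_4^\top).$$

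Fix a block $\ell$ and a unit vector $z\in\mathbb R^4$. Give heads $1$ and $2$ of block $\ell$ the values $\epsilon=1$ and $\epsilon=-1$, and give every other head of the model $\epsilon=0$. The heads of $w_\ell(z)$ are

$$\mathbf W^q=\mathbf B_{d_k}\mathbf C_{d_k}(\epsilon;z_1,z_2),\quad \mathbf W^k=\mathbf B_{d_k},\quad \mathbf W^v=\mathbf B_{d_v}\mathbf C_{d_v}(\epsilon;z_3,z_4),\quad \mathbf W^O=\mathbf B_{d_v}^\top .$$

They have full rank. The shifts, feed-forward matrices and unembedding are zero. The embedding depends on the case.

*(a)* Take $\mathbf E=0$ and $Y_1=\dots=Y_4=\emptyset$.

*(b)* Let $k$ be the least odd integer greater than $V/4-4$, so that $4k\le V-8$. Let $A$ be the set of the $k$ real roots of $\mathrm{Ch}_k-\frac12$, where $\mathrm{Ch}_k$ is the Chebyshev polynomial of the first kind. Since $\mathrm{Ch}_k$ is odd, $-A$ is the root set of $\mathrm{Ch}_k+\frac12$. Thus $A$ and $-A$ are disjoint, and their elementary symmetric functions of degree below $k$ agree. Choose disjoint sets $Y_1,\dots,Y_4$ of $k$ tokens each, avoiding the last five tokens. Give the tokens of $Y_i$ the rows $i\,a\,\alpha_i^\top$ for $a\in A$. All other rows are zero.

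For $f\in\mathcal R$, define an odd continuous function on the unit sphere by

$$(\partial_\ell f)(z)=f(w_\ell(z))-f(w_\ell(-z)).$$

**Lemma 2.** $\dim\partial_\ell\mathcal R\ge4$.

*Proof.* We first show that some $\phi_e$ differs on $w_\ell(z)$ and $w_\ell(-z)$. The entries $(1,3)$ and $(3,1)$ of the two products of head $1$ in block $\ell$ are $z_1,\dots,z_4$. So the two weights lie in different $\mathcal K$-orbits, which settles case (a) by (2).

In case (b), suppose $g\,w_\ell(z)=w_\ell(-z)$ with $g\in\mathcal G$. The nonzero entries of the first eight columns of $\mathbf E$ form the eight distinct sets $\pm iA$, and the other columns vanish. Hence $g$ fixes coordinates $1,\dots,8$. The entry $(5,7)$ of $\mathbf M$ equals $\epsilon$, so $g$ also fixes head $1$ of block $\ell$. This gives $z=-z$, which is false. By faithfulness, the two graphs differ.

Thus the functions in $\partial_\ell\mathcal R$ have no common zero. By the Borsuk–Ulam theorem, any three odd continuous functions on the unit sphere of $\mathbb R^4$ have one. ∎

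Let $\sigma$ exchange heads $1$ and $2$ of block $\ell$, and put

$$g_1=\tau_1,\qquad g_2=\tau_2,\qquad g_3=\tau_3\sigma,\qquad g_4=\tau_4\sigma .$$

**Lemma 3.** *Let $f\in\mathcal R$.*

- *(i) If $g$ permutes the last five coordinates, the last five tokens, heads $3,\dots,H$ of block $\ell$, or the heads of another block, then $\partial_\ell(gf)=\partial_\ell f$.*
- *(ii) If $f$ is invariant under all permutations of $Y_i$, then $\partial_\ell(g_if)=-\partial_\ell f$.*

*Proof.* The permutations in (i) fix every $w_\ell(z)$.

For (ii), note that $\tau_i$ negates $\alpha_i$ and fixes the other columns of $\mathbf B_q$, while $\sigma$ negates $\epsilon$. So $g_iw_\ell(z)$ has the same products as $w_\ell(-z)$. Up to $\mathcal K$, the two weights differ only in that the embedding rows in $Y_i$ are negated. In case (a) there is no difference.

In case (b), fix all other weights and give the tokens of $Y_i$ the rows $x_1\alpha_i^\top,\dots,x_k\alpha_i^\top$. Then $f$ becomes a symmetric polynomial in $x_1,\dots,x_k$ of degree below $k$. It takes the same value on $iA$ and $-iA$. In both cases $f(g_iw_\ell(z))=f(w_\ell(-z))$ for all $z$, which gives (ii). ∎

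Decompose $\mathcal R$ into irreducible summands under $S_d\times S_H^L$ in case (a), and under $S_d\times S_V\times S_H^L$ in case (b). The same decomposition is used for all $\ell$.

**Lemma 4.** *Let $U$ be a summand with $\dim U<b_4(d)$ and $\partial_\ell U\ne0$. Then $\ell$ is the unique block whose head permutations act nontrivially on $U$, and*

$$\dim U\ \ge\ \min(4,\dim\partial_\ell U)\cdot(H-1)\,b_2(d).$$

*Proof.* By Lemma 3(i), the head permutations of the other blocks act trivially on $U$. Write $U=S^\lambda\otimes S^\pi\otimes S^\mu$, with factors for the coordinates, the tokens and the heads of block $\ell$. Let $s$ and $t$ be the depths of $\lambda$ and $\pi$. In case (a), omit $S^\pi$ and put $t=0$. Lemma 3(i), (S1) and (S2) give

$$\dim(S^\lambda\otimes S^\pi)\ \ge\ b_{\min(s,4)}(d)\,b_{\min(t,4)}(V). \tag{4}$$

*Counting indices.* By (S1), some $f\in U$ with $\partial_\ell f\ne0$ is fixed by every permutation of coordinates and tokens that fixes a set $X$ pointwise, where $X$ has $s$ coordinates and $t$ tokens. (In case (a), only coordinates are permuted.) Let $X_i$ consist of the coordinates $2i-1,2i$ and the tokens of $Y_i$. These four sets are disjoint.

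If $X$ misses $X_i$, then $\tau_if=f$ and Lemma 3(ii) applies to $f$. For $i=1$ or $2$, this would give $\partial_\ell f=-\partial_\ell f$. So $X$ meets $X_1$ and $X_2$, and $s+t\ge2$.

*The head factor.* If $S^\mu$ were trivial, the same argument would apply to $i=3$ and $4$, giving $s+t\ge4$. Then (3) and (4) would give $\dim U\ge b_4(d)$, contrary to assumption. So $S^\mu$ is nontrivial. By Lemma 3(i), it is not the sign representation. Hence $\dim S^\mu\ge H-1$ by (S4).

*The case $(s,t)\ne(2,0)$.* One of three alternatives holds:

- $s\ge3$, and the right side of (4) is at least $b_3(d)$;
- $s,t\ge1$, and it is at least $(d-1)(2d-1)$;
- $t\ge2$, and it is at least $d(2d-3)$.

The last two occur only in case (b), where $V\ge2d$. Each of the three quantities is at least $4b_2(d)=2d(d-3)$, as required.

*The case $(s,t)=(2,0)$.* Now Lemma 3(ii) applies to every $f\in U$. So $\partial_\ell$ factors through the projection onto the vectors that are negated by $g_1,g_2,g_3$ and fixed by all permutations of heads $3,\dots,H$. By (S3), these vectors have the form $u\otimes v$, where $u\in S^\lambda$ is one given vector with $\tau_3u=u$. The vector $v\in S^\mu$ must then be negated by $\sigma$ and fixed by the permutations of the other heads. By (S4), $\dim\partial_\ell U\le1$. Finally, (4) gives $\dim U\ge(H-1)b_2(d)$. ∎

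**Proof of the theorem.** Suppose that $\dim\mathcal R<4L(H-1)b_2(d)$. By (1) and (3), every summand then has dimension below $b_4(d)$. For each $\ell$, Lemma 2 gives

$$\sum_U\min(4,\dim\partial_\ell U)\ge4 .$$

By Lemma 4, the summands with $\partial_\ell U\ne0$ have total dimension at least $4(H-1)b_2(d)$, and no summand is counted for two blocks. Summing over $\ell$ gives a contradiction. The number of edges is therefore at least $4L(H-1)b_2(d)=2L(H-1)d(d-3)$. ∎

### B.3 Proof of Theorem 2

**Lower bound.** Take the weights $w_\ell(z)$ of case (a), but with $\mathbf E=\begin{pmatrix}I_d\\0\end{pmatrix}$. An element of $\mathcal K^+$ that preserves $\mathbf E$ has $R=I$. So $w_\ell(z)$ and $w_\ell(-z)$ lie in different $\mathcal K^+$-orbits, and Lemma 2 holds.

If we permute the first $d$ tokens, applying the same permutation to the coordinates restores $\mathbf E$. The latter permutation belongs to $\mathcal K^+$. Up to $\mathcal K^+$, then, a permutation of these tokens acts on $w_\ell(z)$ by permuting the coordinates of the products and leaving $\mathbf E$ unchanged.

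Hence the coordinate and head relations of Lemma 3 hold with token $j$ in place of coordinate $j$, and with $Y_i=\emptyset$. Case (a) of Lemma 4 and the final summation use only these relations, Lemma 2, and the inequalities $H\ge5$, $d\ge22$ and $LH\le d^2/100$. They therefore apply to $S_V\times S_H^L$ with $V$ in place of $d$, and give $\dim\mathcal R\ge4L(H-1)b_2(V)$.

**Upper bound.** Take the weightless GMT-GL graph of residual width $V$. Add coupling edges from the vocabulary layer to the first residual layer. By [1, Lemma 1], the automorphisms of the original graph are the permutations of tokens, residual coordinates, heads and neurons. The new edges force the first two permutations to agree, which leaves $\mathcal P^+$.

Replace the matrices on the weight edges by

$$\mathbf E\mathbf E^\top,\quad \mathbf E\mathbf M\mathbf E^\top,\quad \mathbf E\mathbf N\mathbf E^\top,\quad \mathbf E\mathbf W^1,\quad \mathbf W^2\mathbf E^\top,\quad \mathbf E\mathbf F,\quad \boldsymbol\gamma\mathbf E^\top,\quad \boldsymbol\beta\mathbf E^\top .$$

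They have degree at most four, are $\mathcal K^+$-invariant and are $\mathcal P^+$-equivariant. The edge count is as stated.

Suppose that they agree for $w$ and $w'$. Equality of the Gram matrices gives $\mathbf E'=\mathbf ER$ for an orthogonal $R$. Since $\mathbf E$ has a left inverse, the other equalities show that $R$ carries all products and non-attention weights of $w$ to those of $w'$. The scales give $R\mathbf 1=\mathbf 1$. So $w'\in\mathcal K^+w$, and (2) holds. ∎

### B.4 Proof of Theorem 3

**Proof overview.** For the lower bound, we find weights for which a rotation can undo cyclic shifts of $m$ triples of heads exactly when the shifts sum to zero. For the upper bound, we index the edge weights by nine-colorings of the heads, with a little extra data. Lemma 5 shows that these indices detect every representation of small dimension. Lemma 6 deduces that they determine the products up to rotation.

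#### B.4.1 Lower bound

Choose $m$ disjoint triples of heads, each inside one block. Name their members $(j,a)$, with $j\in\mathbb Z_m$ and $a\in\mathbb Z_3$. Choose disjoint triples of coordinates $X_j$ for $j\in\mathbb Z_m$, and $r$ further coordinates. Let $\mathbf J_q$ project onto the first $q$ further coordinates, and let $C$ be the $3\times3$ cyclic shift.

For $c\in\mathbb Z_3^m$, define $w_c\in\mathcal W^\circ$, up to $\mathcal K$, by its products. For head $(j,a)$, the product $\mathbf M^{(j,a)}$ is $\mathbf J_{d_k-3}$ plus the matrix with $C^{a+c_j}$ in rows $X_j$ and columns $X_{j+1}$. The other heads have $\mathbf M=\mathbf J_{d_k}$, and all heads have $\mathbf N=\mathbf J_{d_v}$. All remaining weights except the scales are zero.

Let $R$ act as $C^{s_j}$ on each $X_j$ and as the identity elsewhere. This permutation matrix adds $s_{j+1}-s_j$ to $c_j$. So $w_c\in\mathcal K^+w_0$ whenever $\sum_jc_j=0$. The converse also holds, because

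$$\operatorname{tr}\big(\mathbf M^{(1,0)}\mathbf M^{(2,0)}\cdots\mathbf M^{(m,0)}\big)=\operatorname{tr}C^{\sum_jc_j}+d_k-3$$

is $\mathcal K^+$-invariant, and $\operatorname{tr}C=\operatorname{tr}C^2=0$.

The group $T=\mathbb Z_3^m\le\mathcal P^+$ shifts the heads within their triples, and $t\in T$ sends $w_0$ to $w_{-t}$ up to $\mathcal K$. Consider the vector $(\phi_e(w_0))_e$ in the complex permutation representation of $\mathcal P^+$ on the edges. By (2), its stabilizer in $T$ is exactly $\{t:\sum_jt_j=0\}$. This representation therefore contains one of the characters $t\mapsto\omega^{\pm\sum_jt_j}$ of $T$, where $\omega=e^{2\pi i/3}$.

A transposition inside triple $j$ normalizes $T$ and negates $t_j$. So all $2^m$ distinct characters $t\mapsto\omega^{\pm t_1\pm\dots\pm t_m}$ occur. There are thus at least $2^m$ edges. ∎

#### B.4.2 Upper bound

We use four published results.

- **(F1)** Two tuples of real $d\times d$ matrices and vectors in $\mathbb R^d$ lie in the same $O(d)$-orbit if and only if all the numbers $\operatorname{tr}W$ and $u^\top Wv$ agree. Here $W$ ranges over words in the matrices and their transposes, including the empty word, and $u,v$ range over the vectors. These numbers generate the invariant ring [22], and invariants separate the orbits of a compact group.
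- **(F2)** The orbits of a compact group acting linearly on $\mathbb R^k$ are separated by some $2k+1$ invariant polynomials [11].
- **(F3)** A primitive permutation group that does not contain the alternating group has a coloring of its points with at most four colors that only the identity preserves [23, 24]. This relies on the classification of finite simple groups.
- **(F4)** A subgroup of a finite product of nonabelian finite simple groups that projects onto every factor is a direct product of full diagonal subgroups, over a partition of the factors [25].

**Lemma 5.** *Let $G$ be a permutation group on a finite set $\Omega$, and let $U\ne0$ be a finite-dimensional complex representation of $G$. There are a coloring $\kappa:\Omega\to\mathbb Z_9$, sets $I,Z\subseteq\Omega$ with $|I|\le3\log_2\dim U$, and a nonzero $v\in U$ with the following property. Every $g\in G$ that preserves $\kappa$ and fixes $I$ pointwise also preserves $Z$ and satisfies $gv=\operatorname{sgn}(g|_Z)\,v$.*

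*Proof.* We use induction on $|\Omega|+\dim U$. The case $G=1$ is clear.

Suppose that $U$ is reducible under the pointwise stabilizer of a set $I_0$ of at most three points. Apply induction to that stabilizer and a nonzero subrepresentation of dimension at most $\frac12\dim U$, and add $I_0$ to $I$. We may therefore assume that $U$ is irreducible under all such stabilizers.

Choose an orbit $O$ with $|O|\ge2$. Partition it into blocks of imprimitivity of the least possible size $b\ge2$, allowing $O$ itself, and call them *cells*. The stabilizer of a cell $\Delta$ induces a primitive group $G^\Delta$ on it. Let $N\trianglelefteq G$ consist of the elements that preserve every cell and fix $\Omega\setminus O$ pointwise. Mark one point $x_\Delta$ in each cell. Let $\Omega_1$ consist of the marked points and $\Omega\setminus O$.

*Step 1: coloring the unmarked points.* We define a coloring $\kappa_0:\Omega\setminus\Omega_1\to\{1,2,3,4\}$, a set $Z_0$ and a vector $v_0\ne0$.

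If $N=1$, take $\kappa_0$ constant. Otherwise, if $b\le4$ or $G^\Delta\not\supseteq\mathrm{Alt}(\Delta)$, choose on each cell a four-coloring preserved only by the identity of $G^\Delta$, using (F3) when $b\ge5$. Let $\kappa_0$ be its restriction to the unmarked points. In these two cases, take $Z_0=\emptyset$ and any $v_0\ne0$.

In the remaining case, $N\ne1$, $b\ge5$ and $G^\Delta\supseteq\mathrm{Alt}(\Delta)$. Since $G$ is transitive on the cells, $N$ induces a nontrivial normal subgroup of $G^\Delta$ on every cell. That subgroup contains $\mathrm{Alt}(\Delta)$. Let $N^+\trianglelefteq G$ consist of the elements of $N$ that are even on every cell. It contains $[N,N]$, so it projects onto every $\mathrm{Alt}(\Delta)$. By (F4), $N^+$ is a direct product of simple groups. Each cell $\Delta$ is moved by exactly one factor $N_\Delta$, which maps isomorphically onto $\mathrm{Alt}(\Delta)$.

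Let $\tau\in N_\Delta$ induce a 3-cycle on $\Delta$, with support $I_0$. An element $g\in G$ fixing $I_0$ pointwise preserves $\Delta$, so it normalizes $N_\Delta$. Moreover $g\tau g^{-1}$ agrees with $\tau$ on $\Delta$, and hence equals $\tau$. By our irreducibility assumption and Schur's lemma, $\tau$ acts on $U$ as a scalar. The elements of $N_\Delta$ acting as scalars form a normal subgroup, so all of them do. Since $N_\Delta$ is perfect, it acts trivially.

Thus $N$ acts on $U$ through $N/N^+$, which embeds in $\{\pm1\}^{\text{cells}}$ by taking signs. Choose a common eigenvector $v_0$. Its character extends to $\{\pm1\}^{\text{cells}}$, so it equals $\operatorname{sgn}(\cdot|_{Z_0})$ for some union of cells $Z_0$. Let $\kappa_0$ be $1$ inside $Z_0$ and $2$ outside.

*Step 2: induction.* Let $G_0\le G$ be the subgroup that preserves $\Omega_1$ and $\kappa_0$. It preserves $Z_0$, so $\varepsilon=\operatorname{sgn}(\cdot|_{Z_0})$ is a character of $G_0$. The kernel $N_0$ of its action on $\Omega_1$ lies in $N$, and is trivial in the first two cases of Step 1. In every case, $N_0$ fixes $v_0$ in the representation $U\otimes\varepsilon$.

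Apply induction to $G_0/N_0$, acting on $\Omega_1$ and on the nonzero space of $N_0$-fixed vectors of $U\otimes\varepsilon$. This gives $\kappa_1,I,Z_1$ and $v$.

*Step 3: merging the colorings.* Put $\kappa=\kappa_1$ on $\Omega_1$. For unmarked $y\in\Delta$, put

$$\kappa(y)=\kappa_1(x_\Delta)+\kappa_0(y)\pmod 9 .$$

Then $x_\Delta$ is the only $x\in\Delta$ with $\kappa(y)-\kappa(x)\in\{1,2,3,4\}$ for all other $y\in\Delta$. So any $g\in G$ that preserves $\kappa$ lies in $G_0$ and preserves $\kappa_1$. If it also fixes $I$ pointwise, it preserves $Z_1$, and $\varepsilon(g)\,gv=\operatorname{sgn}(g|_{Z_1})\,v$. Take $Z$ to be the symmetric difference of $Z_0$ and $Z_1$. ∎

**Tags.** Let $\Omega$ be the set of all $n=LH$ heads, and let $\mathcal S=S_H^L$. Put $D=16n^2d^4$ and $s=\lfloor3\log_2D\rfloor$. An *oriented subset* of $\Omega$ is a list of distinct heads, taken up to even permutations of the list. A *tag* $\xi$ consists of a coloring $\Omega\to\mathbb Z_9$, a tuple in $\Omega^s$ and an oriented subset. There are at most $2\cdot18^nn^s$ tags, and $\mathcal S$ permutes them.

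By Lemma 5, for every $G\le\mathcal S$, each nonzero representation of $G$ of dimension at most $D$ has a nonzero vector fixed by the stabilizer $G_\xi$ of some tag.

Let $\mathcal X$ be the space of tuples made of two $d\times d$ matrices for each head and a list of $2L+6$ vectors in $\mathbb R^d$. The group $O(d)$ acts on all entries, and $\mathcal S$ permutes the pairs of matrices.

**Lemma 6.** *Let $x,x'\in\mathcal X$. If $x'\in(O(d)\times\mathcal S_\xi)\,x$ for every tag $\xi$, then $x'\in O(d)\,x$.*

*Proof.* Let $S=\{\sigma\in\mathcal S:\sigma x\in O(d)x\}$. Let $G\supseteq S$ be the group of all elements of $\mathcal S$ that preserve every $S$-orbit of tags. Then $G=S\,G_\xi$ for each tag $\xi$. The main task is to prove that $G=S$.

*Step 1: in a representation of $G$ of dimension at most $D$, every $S$-fixed vector is $G$-fixed.* It suffices to show that an $S$-fixed vector $v$ in a nontrivial irreducible such representation is zero. Choose a tag $\xi$ and a nonzero vector $u$ fixed by $G_\xi$. For a $G$-invariant inner product, $\langle gu,v\rangle$ is constant over $g\in S\,G_\xi=G$. Its average is zero, since the representation has no nonzero fixed vector. The vectors $gu$ span the space, so $v=0$.

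*Step 2: $G$ preserves the linear relations among words of each length.* Let $P_j$ be the complex vector space whose basis is the set of formal words of length $j$ in the $2n$ matrices and their transposes. Let $K_j\subseteq P_j$ be the kernel of evaluation at $x$. It is $S$-invariant and has codimension at most $d^2$.

We show by induction that $K_j$ is $G$-invariant, starting from $K_0=0$. If $K_j$ is $G$-invariant, then $Q=(P_j/K_j)\otimes P_1$ is a representation of $G$ of dimension at most $4nd^2$. The space $K_{j+1}$ contains $K_j\otimes P_1$, and its image in $Q$ is $S$-invariant. Take the orthogonal projection onto this image, for a $G$-invariant inner product. It is an $S$-fixed vector of $\mathrm{End}(Q)$, which has dimension at most $D$. By Step 1 it is $G$-fixed, so $K_{j+1}$ is $G$-invariant.

*Step 3: $G=S$.* For vectors $u,v$ of $x$, the functionals $W\mapsto\operatorname{tr}W$ and $W\mapsto u^\top Wv$ are $S$-fixed elements of $(P_j/K_j)^*$. By Steps 1 and 2, they are $G$-fixed. So (F1) gives $gx\in O(d)x$ for all $g\in G$.

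Finally, write $x'\in O(d)\,gx$ with $g\in\mathcal S$. For each tag $\xi$, the hypothesis gives $h\in\mathcal S_\xi$ with $g^{-1}h\in S$. Hence $g^{-1}\xi=g^{-1}h\xi\in S\xi$. So $g^{-1}\in G=S$, and $x'\in O(d)x$. ∎

**The edge weights.** Call tokens and feed-forward neurons *units*. Each unit has two vectors in $\mathbb R^d$. For a token, they are its row of $\mathbf E$ and its column of $\mathbf F$. For a neuron, they are its column of $\mathbf W^1$ and its row of $\mathbf W^2$. For units $a,b$, let $x_{ab}(w)\in\mathcal X$ consist of all the products, the four vectors of $a$ and $b$, the $2L+1$ shifts, and $\mathbf 1$.

Put $q=2\dim\mathcal X+1$. For one tag $\xi$ in each $\mathcal S$-orbit, use (F2) to choose a polynomial map $\Phi_\xi:\mathcal X\to\mathbb R^q$ whose fibers are the orbits of $O(d)\times\mathcal S_\xi$. Extend this choice by $\Phi_{\sigma\xi}(x)=\Phi_\xi(\sigma^{-1}x)$. The extension is well defined because $\Phi_\xi$ is $\mathcal S_\xi$-invariant.

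**The graph.** There are three kinds of nodes.

1. Each head and each unit has a node, typed by its kind and its block.
2. Each oriented subset has a node. It has membership edges to its heads. It also has truncation edges to the oriented subsets obtained by deleting the last entry of a representing list.
3. Each triple $(\xi,a,b)$ has a node. It has an edge to every head, typed by that head's color in $\xi$. It has edges of distinct types to the $s$ entries of the tuple in $\xi$, to the oriented subset in $\xi$, to $a$ and to $b$. Finally, it has $q$ loops of distinct types, carrying the coordinates of $\Phi_\xi(x_{ab}(w))$.

All other edges have weight zero. The group $\mathcal P^+$ acts by automorphisms, and the weights are $\mathcal P^+$-equivariant and $\mathcal K^+$-invariant.

**There are no other automorphisms.** After composing with an element of $\mathcal P^+$, an automorphism fixes all heads and units. It then preserves the underlying set of each oriented subset. The two orientations of a set with at least two elements have disjoint, nonempty sets of truncations. By induction on size, all oriented subsets are fixed. Each remaining node is determined by its outgoing edges, so it is fixed too.

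**Exactness.** Suppose that $w$ and $w'$ give the same weight to every edge. By Lemma 6, $x_{ab}(w')\in O(d)\,x_{ab}(w)$ for all units $a,b$. Each invariant in (F1) involves at most two vectors. So one orthogonal matrix carries all products, unit vectors and shifts of $w$ to those of $w'$, and fixes $\mathbf 1$. Hence $w'\in\mathcal K^+w$, and (2) holds.

**Size.** The number of edges is at most the number of tags times $p^{O(1)}$. Since $n^s\le D^{3\log_2n}=p^{O(\log n)}$, it is at most $18^np^{O(\log n)}$. If $\log^2p\le n$, this is $2^{O(n)}$. If $r\le d/2$ and $n\le d$, then $m\ge n/12$. This proves the last assertion of Theorem 3. ∎
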